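# Redundancy of $k$-bit Delay Decodable Codes for Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy of a Huffman code is at most $p_{\max}+0.0861$, where $p_{\max}$ is the largest symbol probability, and the constant term persists as $p_{\max}\to0$. This paper determines, up to absolute constant factors, what becomes of that term when finitely many code tables and a decoding delay of $k$ bits are allowed. Every memoryless source on a finite alphabet has a $k$-bit delay decodable code with redundancy $O(p_{\max}+2^{-4k/3})$. Conversely, for large $k$ and most alphabet sizes above $2^{3k}$, every such code for the uniform source has redundancy at least a constant times $2^{-4k/3}$. For Zipf sources on sufficiently large alphabets, the optimal redundancy has the smaller order $4^{-k}$.

## 1 Introduction

A code that switches between several code tables, and lets the decoder look a few bits ahead, can compress better than a Huffman code. Well-known examples are the AIFV codes of Yamamoto, Tsuchihashi, and Honda [1] and the AIFV-$m$ codes [2], whose worst-case redundancy is studied for $m\le5$ in [2, 3].

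Hashimoto and Iwata [4] defined the general class of *$k$-bit delay decodable code-tuples*. They proved in [5] that this class contains an optimal code with at most $2^{(2^k)}$ tables, and they reduced the number of tables to be considered in [7]. Huffman codes are optimal for $k\le1$ [4], and AIFV codes are optimal for $k=2$ [6]. Sugiura et al. [8, 9] gave a related description and a construction method for general delay.

This paper asks how much delay can gain when every symbol is rare. Gallager [10] bounded the redundancy of a Huffman code by $p_{\max}+\gamma_0$, where
$$\gamma_0=1-\log_2e+\log_2\log_2e\approx0.0861,$$
and uniform sources on suitable large alphabets approach $\gamma_0$. Let $R_k(\mu)$ be the least redundancy of a $k$-bit delay decodable code-tuple for a source $\mu$. The counterpart of Gallager's constant is
$$\gamma_k:=\lim_{p\to0}\ \sup\{R_k(\mu):p_{\max}\le p\}.$$
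I know of no earlier determination of its rate of decay. Since $k$ bits of delay allow probabilities to be rounded to $k$ bits, and rounding has a quadratic cost, one might expect the order $4^{-k}$. The answer is
$$\gamma_k=\Theta(2^{-4k/3}).$$

The first theorem gives the upper bound for every source. The second gives the lower bound, with no restriction on the number of tables, for uniform sources of most large sizes. The third shows that the expected order $4^{-k}$ is correct for Zipf sources on sufficiently large alphabets.

The closest earlier work on delay and redundancy is by Shayevitz, Meron, Feder, and Zamir [11]. They fix the source, count the delay in source symbols, and bound a source-dependent exponent. The representation of an encoder by nested subsets of $[0,1)$ comes from arithmetic coding [12] and is used in [8, 9, 11]. The expression of redundancy as an average divergence is used in [11]. Lemmas 1–3 adapt these ideas to code-tuples.

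Section 2 recalls the definitions and translates codes into packings. Section 3 states and proves the three theorems, and Section 4 concludes. The lemmas are proved in Appendix A, and Appendix B lists the notation.

## 2 Preliminaries

The source is i.i.d. on an alphabet $\mathcal S$ of size $\sigma\ge2$, with positive probabilities $\mu(s)$ and entropy $H(\mu)$ bits. The coding alphabet is $\mathcal C=\{0,1\}$. The symbols $\preceq$ and $\prec$ mean prefix and proper prefix.

We write $\log$ for $\log_2$, $\|x\|$ for the distance from $x$ to the nearest integer, and $\ell(X)$ for the length (Lebesgue measure) of $X$. A power of two may have a negative exponent. An *arc* is an interval of $\mathbb R/\mathbb Z$. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

### 2.1 $k$-bit Delay Decodable Code-tuples

A *code-tuple* $F$ consists of finitely many code tables $f_i:\mathcal S\to\mathcal C^*$ and maps $\tau_i$. In table $i$, the encoder outputs $f_i(s)$ for the symbol $s$ and moves to table $\tau_i(s)$. For a source string $\mathbf s=s_1\cdots s_t$, let $f_i^*(\mathbf s)$ be the whole output and $\tau_i^*(\mathbf s)$ the final table. Define
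$$\mathcal P^k_{F,i}:=\{\mathbf c\in\mathcal C^k:\mathbf c\preceq f_i^*(\mathbf s)\text{ for some }\mathbf s\},$$
$$\bar{\mathcal P}^k_{F,i}(\mathbf b):=\{\mathbf c\in\mathcal C^k:\mathbf{bc}\preceq f_i^*(\mathbf s)\text{ and }\mathbf b\prec f_i(s_1)\text{ for some non-empty }\mathbf s\}.$$

**Definition 1** ([5])**.** $F$ is *$k$-bit delay decodable* if every table $i$ satisfies the following conditions.

- (i) $\mathcal P^k_{F,\tau_i(s)}\cap\bar{\mathcal P}^k_{F,i}(f_i(s))=\emptyset$ for all $s$.
- (ii) $\mathcal P^k_{F,\tau_i(s)}\cap\mathcal P^k_{F,\tau_i(s')}=\emptyset$ whenever $s\ne s'$ and $f_i(s)=f_i(s')$.

$F$ is *extendable* if every $\mathcal P^1_{F,i}$ is non-empty. It is *regular* if the Markov chain of its tables has a unique stationary distribution $\pi$. Let $\mathscr F_k$ be the class of code-tuples with all three properties.

We put
$$L(F):=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|,\qquad R_k(\mu):=\min_{F\in\mathscr F_k}L(F)-H(\mu).$$
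By [5], the minimum exists, and all the sets $\mathcal P^k_{F,i}$ of an extendable code-tuple are non-empty. Taking prefixes in Definition 1 shows $\mathscr F_k\subseteq\mathscr F_{k+1}$. A Huffman code belongs to every $\mathscr F_k$, so $R_k(\mu)\le1$.

### 2.2 Tiles

For $\mathbf b\in\mathcal C^*$, let $I(\mathbf b):=[0.\mathbf b,\ 0.\mathbf b+2^{-|\mathbf b|})$. These are the *dyadic intervals*. A *tile* is a set
$$I(\mathbf bP):=\bigcup_{\mathbf c\in P}I(\mathbf{bc}),\qquad\emptyset\ne P\subseteq\mathcal C^k.$$
A tile need not be an interval. For $F\in\mathscr F_k$, define
$$A_i:=I(\mathcal P^k_{F,i}),\qquad v_i:=\ell(A_i),\qquad X_i(\mathbf s):=I\big(f_i^*(\mathbf s)\,\mathcal P^k_{F,\tau_i^*(\mathbf s)}\big).$$

**Lemma 1.** For any $F\in\mathscr F_k$, table $i$, and $t\ge1$, the tiles $X_i(\mathbf s)$, $\mathbf s\in\mathcal S^t$, are disjoint subsets of $A_i$.

Draw $i$ from $\pi$, and independently draw $\mathbf s\in\mathcal S^t$ from the source. The deviation of a tile from its ideal length is measured by
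$$1+\xi_t:=\frac{\ell(X_i(\mathbf s))}{v_i\,\mu(\mathbf s)}=\frac{2^{-|f_i^*(\mathbf s)|}\,v_{\tau_i^*(\mathbf s)}}{v_i\,\mu(\mathbf s)},\qquad\zeta_t:=\ln(1+\xi_t).\tag{1}$$
Let $E_i$ and $\Pr_i$ denote expectation and probability given $i$. Put
$$\rho_{i,t}:=-E_i\zeta_t,\qquad r:=(L(F)-H(\mu))\ln2,\qquad g(z):=\min\{z^2,|z|\}.$$

**Lemma 2.** For any $F\in\mathscr F_k$ and $t\ge1$, the following statements hold.

- (i) $\sum_i\pi_i\rho_{i,t}=tr$.
- (ii) Every table satisfies $0\le E_i(\xi_t-\zeta_t)\le\rho_{i,t}$, $\ E_ig(\xi_t)\le4\rho_{i,t}$, and $E_ig(\zeta_t)\le4\rho_{i,t}$.

In the other direction, packings by tiles yield codes.

**Lemma 3.** Let $\mathcal M$ be a non-empty family of non-empty subsets of $\mathcal C^k$. Suppose that for each $P\in\mathcal M$ there are disjoint tiles $Z_s=I(\mathbf b_sP_s)\subseteq I(P)$, one for each $s\in\mathcal S$, such that $P_s\in\mathcal M$ and
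$$\sum_s\mu(s)\ln\frac{\ell(I(P))\,\mu(s)}{\ell(Z_s)}\le\delta.$$
Then some $F\in\mathscr F_k$ with at most $|\mathcal M|$ tables satisfies $L(F)-H(\mu)\le\delta/\ln2$.

We check this hypothesis with the following inequality. If $a_s=(1-\varepsilon)v\mu(s)$ with $0\le\varepsilon\le1/2$, and $b_s>0$, then $\ln z\le z-1$ gives
$$\sum_s\mu(s)\ln\frac{v\mu(s)}{b_s}\le2\varepsilon+\frac1{(1-\varepsilon)v}\sum_s\left(a_s-b_s+\frac{(a_s-b_s)^2}{b_s}\right).\tag{2}$$

## 3 Main Results

### 3.1 Theorem 1

The first theorem is a Gallager-type bound that holds for every alphabet size.

**Theorem 1.** For any $k\ge0$ and any source $\mu$, there is $F\in\mathscr F_k$ with at most $4^k$ tables such that
$$L(F)-H(\mu)=O(p_{\max}+2^{-4k/3}).$$

**Remark 1.** AIFV-$m$ codes cannot give such a bound. In their tables the codewords are distinct, and all codewords that properly extend a codeword $\mathbf b$ begin with $\mathbf b00$. If there are such codewords, delete one of these two zeros from each of them and replace $\mathbf b$ by $\mathbf b1$. This does not increase the sum of the lengths, and repeating it gives a prefix-free table. Hence no AIFV-$m$ code beats the Huffman code on a uniform source. With [4, 6], this gives $\gamma_0=\gamma_1=\gamma_2$.

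The idea of the proof is to place about $N$ symbols of comparable probability in each dyadic interval. Stretching them to fill the interval costs $N^{-2}$. A symbol that covers the midpoint must be rounded with relative error about $N2^{-k}$, and one symbol in $N$ does so, which costs $N4^{-k}$. The two costs balance at $N=2^{2k/3}$. The next lemma performs the rounding.

**Lemma 4.** Let a dyadic interval $J$ be partitioned into half-open intervals $W_1,\dots,W_m$ of length at least $u/4$, where $2^{-k}\ell(J)\le u/8$. Then $J$ can be partitioned into intervals $Z_1,\dots,Z_m$ that are tiles, have length at least $u/8$, and satisfy
$$\sum_a(\ell(Z_a)-\ell(W_a))^2\le8\cdot4^{-k}\ell(J)^2.$$

*Proof of Theorem 1.* Write $p=p_{\max}$. If $k<9$ or $p>1/12$, a Huffman code suffices. Otherwise, put $j:=\lfloor2k/3\rfloor\le k-3$. Let $\mathcal M$ consist of the non-empty $P\subseteq\mathcal C^k$ for which $I(P)$ is an interval. Then $|\mathcal M|\le4^k$. Fix $P\in\mathcal M$, and put $v:=\ell(I(P))$ and $a_s:=(1-6p)v\mu(s)$.

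(Classes): For each power of two $u$, let $\mathcal S_u:=\{s:u/2<a_s\le u\}$. We consider only non-empty classes. The largest $u$, denoted by $u_0$, satisfies $u_0<2pv$, and $\sum_uu\le2u_0$.

Give $\mathcal S_u$ an interval $I_u$ whose length is $\sum_{s\in\mathcal S_u}a_s$ rounded up to a multiple of $u$. Place these intervals consecutively in decreasing order of $u$, starting at the first multiple of $u_0$ in $I(P)$. They fit because $(1-6p)v+3u_0\le v$. The endpoints of $I_u$ are multiples of $u$.

(Blocks): Partition $I_u$ into maximal dyadic intervals of length at most $2^ju$, called *blocks*. Every block has length at least $u$, and each length below $2^ju$ occurs at most twice.

Lay intervals of lengths $a_s$, $s\in\mathcal S_u$, consecutively from the left end of $I_u$. Assign $s$ to the block that contains the left endpoint of its interval. The sum $a_J$ of the lengths assigned to a block $J$ satisfies
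$$\ell(J)-2u<a_J<\ell(J)+u.\tag{3}$$
Only the last block can receive no symbol, and in that case its length is $u$. For a block that receives a symbol, (3) and $a_J>u/2$ give $\ell(J)/4\le a_J\le2\ell(J)$.

(Tiles): Partition each such block into intervals of lengths $a_s':=a_s\ell(J)/a_J\ge u/4$. Summing over its symbols,
$$\sum_s(a_s-a_s')^2\le u\,\frac{(\ell(J)-a_J)^2}{a_J}\le\frac{16u^3}{\ell(J)}.$$
Lemma 4 turns these intervals into tiles of lengths $b_s\ge u/8$. Thus the symbols of $J$ satisfy
$$\sum_s\frac{(a_s-b_s)^2}{b_s}=O\left(\frac{u^2}{\ell(J)}+\frac{4^{-k}\ell(J)^2}{u}\right).\tag{4}$$
The second term is at most $2^{j-2k}\ell(J)$. The first term equals $4^{-j}\ell(J)$ for a block of length $2^ju$, and its sum over the shorter blocks of $I_u$ is at most $4u$.

At most a length $u$ of $I_u$ is unused, so $\sum_{s\in\mathcal S_u}(a_s-b_s)\le u$. Therefore
$$\sum_s\mu(s)\ln\frac{v\mu(s)}{b_s}\overset{(\mathrm A)}{=}O\left(p+\frac{u_0}v+4^{-j}+2^{j-2k}\right)\overset{(\mathrm B)}{=}O(p+2^{-4k/3}),$$
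where (A) follows from (2) and (4), and (B) follows from $u_0<2pv$ and the choice of $j$. All the tiles are intervals, so Lemma 3 applies to $\mathcal M$. ∎

### 3.2 Theorem 2

The second theorem shows that neither additional tables nor disconnected tiles improve the order $2^{-4k/3}$. Let $\mathrm U_\sigma$ be the uniform source on $\sigma$ symbols. Some sizes must be excluded, since $R_k(\mathrm U_\sigma)=0$ when $\sigma$ is a power of two.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For any $\varepsilon\in(0,1)$, any $k\ge k_0(\varepsilon)$, and any integer $n\ge3k$, all but at most $\varepsilon2^n$ of the integers $\sigma\in[2^n,2^{n+1})$ satisfy
$$R_k(\mathrm U_\sigma)\ge c\,\varepsilon^5\,2^{-4k/3}.$$

Since $\gamma_k$ is non-increasing in $k$, Theorems 1 and 2 answer the question of Section 1.

**Corollary 1.** We have $\gamma_k=\Theta(2^{-4k/3})$ for all $k\ge0$. For $0<\delta<1$, the least delay $k$ with $\gamma_k\le\delta$ is $\frac34\log(1/\delta)+O(1)$.

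We first specify the sizes for which the bound is proved. In the rest of this subsection,
$$Y:=2^{\lceil k/3\rceil},\qquad M:=Y^2,\qquad\beta:=\sigma/2^n\in[1,2).$$

**Definition 2.** Let $K\ge128$ be an integer. The size $\sigma$ is *$K$-generic* if the following conditions hold.

- (a) $\|t\log\sigma\|\ge1/(K^2Y)$ for $t=1,\dots,KY$.
- (b) For each $\theta\in\{1/2,1/4,\dots,1/M\}$, at most $K^4\theta^{7/6}M$ integers $m\in[M,2M]$ satisfy both $\|m\beta\|\le5\theta$ and $\|m\beta^2\|\le5\theta$.

**Lemma 5.** If $Y>K^{12}$ and $2^n\ge Y^8$, then the fraction of integers $\sigma\in[2^n,2^{n+1})$ that are not $K$-generic is $O(1/K)$.

**Example 1.** Let $K=128$ and $\sigma=2^n+2^{n-\lceil k/3\rceil-8}$, so that $\beta=1+1/(2KY)$. Condition (a) holds because $1/(2KY)\le t\log\beta\le3/4$.

An integer counted in (b) satisfies $1/(4K^2)\le\|m(\beta-1)^2\|\le15\theta$. Hence the count is zero unless $\theta\ge1/(60K^2)$, and in that case $K^4\theta^{7/6}\ge2$. Thus this explicit size is $128$-generic, and the proof below applies to it.

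The following three lemmas concern any $F\in\mathscr F_k$ for the source $\mathrm U_\sigma$. The first describes the obstruction. A dyadic interval with room for a non-integer number of ideal tiles must either distort its tiles or pass space to tiles with shorter codewords, whose lengths are coarsely rounded.

**Lemma 6.** Let $x>0$ be such that $xv_i/\sigma^t$ is a power of two not exceeding $2^{-k}$, and put $y:=2^k/x$. Then
$$\frac{\|x\|}x\le2E_i|\xi_t|+\Pr\nolimits_i\left[|\xi_t|\ge\frac{\|y\|}y\right].$$

A code might try to escape Lemma 6 by using only tables for which $x$ or $y$ is nearly an integer. This property depends only on the *phase* $\phi_i:=\log v_i\bmod1$. By (1),
$$\phi_{\tau_i^*(\mathbf s)}=\phi_i-t\log\sigma+\zeta_t/\ln2\pmod1.\tag{5}$$
The next two lemmas limit how much the phases can concentrate. Lemma 7 works on coarse scales and uses the rotation in (5). Lemma 8 works on fine scales and compares two independent encoders, so that the rotation cancels.

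**Lemma 7.** Suppose that $\|t\log\sigma\|\ge w>0$ for $t=1,\dots,T$. If the phases of a set $G$ of tables are covered by $N$ arcs of total length $\Lambda$, then
$$\pi(G)\le\frac{\Lambda/w+3N}T+O\left(\frac{Tr}{w^2}\right).$$

**Lemma 8.** Let $0<\delta\le w\le1/4$ and $t\ge1$. Suppose that the phases of a set $G$ of tables are covered by $N$ arcs of length $w$, and that every $i\in G$ satisfies $E_i|\xi_t|\ge3\delta$ and $\rho_{i,t}\le\delta$. Then
$$\pi(G)^2=O\left(\frac{Nwtr}{\delta^2}\right).$$

*Proof of Theorem 2.* Choose $K=O(1/\varepsilon)$, with $K\ge128$, so that the fraction in Lemma 5 is at most $\varepsilon$. For large $k$, we have $Y>K^{12}$ and $2^n\ge Y^9/64\ge Y^8$. Let $\sigma$ be $K$-generic and let $F\in\mathscr F_k$. It suffices to prove
$$K^5M^2r=\Omega(1).\tag{6}$$
Rounding $k$ up to a multiple of $3$ enlarges $\mathscr F_k$ and leaves $Y$ unchanged. We may therefore assume $2^k=Y^3$; from now on, the only property of $n$ that we use is $2^n\ge Y^8$. We bound the stationary probability of three kinds of tables.

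(Costly tables): Call $i$ *costly* if $\rho_{i,t}>1/(32K^4M^2)$ for some $t\in\{1,2,3\}$. Lemma 2 and Markov's inequality give
$$\pi(\text{costly})\le192K^4M^2r.\tag{7}$$

(Resonant tables): Call $i$ *resonant* if there are $t\in\{1,2,3\}$ and $y\in(1/2,Y]$ such that $y\sigma^t/v_i$ is a power of two and
$$\|y\|<K^{-2}\sqrt{y/Y}.$$
In this case $\phi_i=t\log\sigma+\log y\pmod1$. If $a\in\{1,\dots,Y\}$ is the integer nearest to $y$, then $a/2\le y\le3a/2$, and so
$$|\log y-\log a|\le\frac{4}{K^2\sqrt{aY}}.$$
Since $\sum_{a\le Y}a^{-1/2}\le2\sqrt Y$, the resonant phases are covered by $3Y$ arcs of total length at most $48/K^2$. By Definition 2 (a), Lemma 7 applies with $T=KY$ and $w=1/(K^2Y)$. It gives
$$\pi(\text{resonant})\le57/K+O(K^5Y^3r).\tag{8}$$

(Remaining tables): Let $i$ be neither costly nor resonant. Let $x_i\in[M,2M)$ be the number for which $x_iv_i/\sigma$ is a power of two. Define
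$$\theta_i:=\max_{t\in\{1,2,3\}}\|x_i\beta^{t-1}\|,$$
and let $t(i)$ attain the maximum.

If $\theta_i\le\theta$, then an integer $m$ nearest to $x_i$ satisfies
$$|x_i-m|\le\theta,\qquad\|m\beta\|\le3\theta,\qquad\|m\beta^2\|\le5\theta.\tag{9}$$
For $\theta=1/M$, Definition 2 (b) allows at most $K^4M^{-1/6}<1$ such integers. Hence $\theta_i>1/M$.

We claim that, for $t=t(i)$,
$$E_i|\xi_t|\ge\frac{\theta_i}{32M}.\tag{10}$$
Let $d\ge0$ be the least integer with $2^d\theta_i\ge1/4$, and put $x:=2^dx_i\beta^{t-1}$. Then $\|x\|=2^d\theta_i\in[1/4,1/2]$ and $M\le x\le8M^2$. The number $xv_i/\sigma^t$ is a power of two and is at most $8Y^{-4}\le2^{-k}$. Thus Lemma 6 applies, with $y=Y^3/x\le Y$. There are two cases.

- The case $y\le1/2$: Here $\|y\|/y=1$, so the probability in Lemma 6 is at most $E_i|\xi_t|$.
- The case $y>1/2$: Here $\|y\|/y\le1$, and
$$\Pr\nolimits_i\left[|\xi_t|\ge\frac{\|y\|}y\right]\overset{(\mathrm A)}{\le}\frac{4\rho_{i,t}\,y^2}{\|y\|^2}\overset{(\mathrm B)}{\le}\frac{y}{8Y^3}=\frac1{8x}\le\frac{\|x\|}{2x},$$
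where (A) follows from Lemma 2 (ii), and (B) holds because $i$ is neither costly nor resonant.

In both cases Lemma 6 gives $E_i|\xi_t|\ge\|x\|/(4x)=\theta_i/(4x_i\beta^{t-1})$. This proves (10).

For $\theta\in\{1/2,1/4,\dots,2/M\}$ and $t\in\{1,2,3\}$, let $G_{\theta,t}$ be the set of remaining tables with $\theta/2<\theta_i\le\theta$ and $t(i)=t$. We have $\phi_i=\log\sigma-\log x_i\pmod1$. By (9) and Definition 2 (b), the phases of $G_{\theta,t}$ are covered by at most $K^4\theta^{7/6}M$ arcs of length $w=3\theta/M$.

Take $\delta=\theta/(192M)$. Every $i\in G_{\theta,t}$ satisfies $E_i|\xi_t|\ge3\delta$ by (10), and $\rho_{i,t}\le\delta$ because it is not costly. Lemma 8 gives
$$\pi(G_{\theta,t})^2=O(K^4\theta^{1/6}M^2r).$$
Taking square roots and summing the geometric series in $\theta$, we obtain
$$\pi(\text{remaining})=O\big(\sqrt{K^4M^2r}\big).\tag{11}$$

The three kinds cover all tables, and $57/K<1/2$. With $\omega:=K^5M^2r$, the bounds (7), (8), and (11) give $1/2\le O(\omega+\sqrt\omega)$. This proves (6). ∎

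### 3.3 Theorem 3

The obstruction in Lemma 6 disappears when much rarer symbols are available to fill the gaps. Number the symbols $1,\dots,\sigma$ in non-increasing order of probability, and put $q(\mu):=\max_ss\mu(s)$.

**Theorem 3.** For any $k\ge0$, the following statements hold.

- (i) Every source satisfies $R_k(\mu)=O(q(\mu)+4^{-k})$.
- (ii) There is an absolute constant $C$ such that the Zipf source $\mu(s)\propto1/s$ satisfies $R_k(\mu)=\Theta(4^{-k})$ whenever $\log\sigma\ge C4^k$.

*Proof of Theorem 3.* (Proof of (i)): Write $q=q(\mu)$. A Huffman code suffices if $k=0$ or $q>1/8$. Otherwise, let $\mathcal M$ consist of the sets $P$ with $I(P)=[0,v)$ for some $v>0$, and fix one of them. Put $a_s:=(1-4q)v\mu(s)$, and let $u_s$ be the power of two with $u_s/2<a_s\le u_s$. The $u_s$ are non-increasing, and $su_s\le2qv$.

Round $a_1,a_2,\dots$ in turn to adjacent multiples $b_s$ of $2^{-k}u_s$. Round down when the sum of the previous errors $b_{s'}-a_{s'}$ is positive, and up otherwise. Every partial sum of the errors then has absolute value at most $u_1\le2qv$. Also, $u_s/2\le b_s\le u_s$ and $(a_s-b_s)^2/b_s\le4\cdot4^{-k}a_s$.

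For $s=1,2,\dots$, choose a dyadic interval of length $u_s$ in $[0,v)$ that meets no earlier tile, and give $s$ its initial segment of length $b_s$. Such an interval exists. The candidates have total length greater than $v-u_s$, while those that meet earlier tiles have total length at most
$$\sum_{s'<s}(b_{s'}+u_s)\le(1-2q)v+(s-1)u_s\le v-u_s.$$
Now (2) and Lemma 3 give (i).

(Proof of (ii)): The upper bound follows from (i), since $q(\mu)=O(1/\log\sigma)$.

For the lower bound, fix $F\in\mathscr F_k$ and a table $i$. The length of a tile is a power of two times an integer in $[1,2^k]$. Hence $|\zeta_1|<2^{-k-2}\ln2$ forces $\log s\bmod1$ into a union of $2^k$ arcs of length $2^{-k-1}$.

Comparing $\sum1/s$ with an integral on each range $[2^d,2^{d+1})$ shows that the probability of an arc is its length plus $O(1/\log\sigma)$. The union therefore has probability at most $2/3$ when $C$ is large. Lemma 2 (ii) gives $\rho_{i,1}=\Omega(4^{-k})$ for every $i$, and Lemma 2 (i) completes the proof. ∎

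## 4 Conclusion

With $k$ bits of decoding delay, the constant term of Gallager's bound has order $2^{-4k/3}$. Uniform sources of most large sizes attain this order, and for them codes built from intervals have redundancy within a constant factor of the optimum. Sufficiently large Zipf sources have the smaller redundancy $\Theta(4^{-k})$.

The constants were not optimized. The best dependence on $p_{\max}$ in Theorem 1, and the redundancy for the sizes excluded from Theorem 2, are not determined here.

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $t=1$. If $\mathbf c\in\mathcal P^k_{F,\tau_i(s)}$, then $f_i(s)\mathbf c$ is a prefix of an output from table $i$. Its first $k$ bits belong to $\mathcal P^k_{F,i}$, so $X_i(s)\subseteq A_i$.

Suppose that $X_i(s)$ and $X_i(s')$ meet, where $s\ne s'$ and $|f_i(s)|\le|f_i(s')|$. Then $f_i(s)\mathbf c\preceq f_i(s')\mathbf c'$ for some $\mathbf c\in\mathcal P^k_{F,\tau_i(s)}$ and $\mathbf c'\in\mathcal P^k_{F,\tau_i(s')}$. If the two codewords are equal, this contradicts Definition 1 (ii). Otherwise $\mathbf c\in\bar{\mathcal P}^k_{F,i}(f_i(s))$, which contradicts Definition 1 (i).

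The increasing affine map from $[0,1)$ onto $I(f_i(s))$ sends $A_{\tau_i(s)}$ to $X_i(s)$, and $X_{\tau_i(s)}(\mathbf s)$ to $X_i(s\mathbf s)$. The general case follows by induction on $t$. ∎

### A.2 Proof of Lemma 2

By (1),
$$-\zeta_t=|f_i^*(\mathbf s)|\ln2+\ln\mu(\mathbf s)+\ln v_i-\ln v_{\tau_i^*(\mathbf s)}.$$
The last two terms cancel in expectation by stationarity. This gives (i).

Lemma 1 gives $E_i\xi_t\le0$, and hence $E_i(\xi_t-\zeta_t)\le\rho_{i,t}$. For $\zeta=\ln(1+\xi)$, the quantity $\xi-\zeta$ is at least $\xi^2/4$ when $|\xi|\le1$, and at least $\zeta^2/3$ when $|\zeta|\le1$. It is convex as a function of either variable and vanishes at zero. Therefore $\xi-\zeta\ge\frac14\max\{g(\xi),g(\zeta)\}$, which gives (ii). ∎

### A.3 Proof of Lemma 3

Fix one packing for each $P$. Index the tables by a minimal non-empty subfamily of $\mathcal M$ that is closed under all the maps $P\mapsto P_s$. Put $f_P(s):=\mathbf b_s$ and $\tau_P(s):=P_s$. By minimality, every table is reachable from every other, so $F$ is regular.

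Put $Z_P(\mathbf s):=I(f_P^*(\mathbf s)\tau_P^*(\mathbf s))$. By induction, these tiles are disjoint for $\mathbf s\in\mathcal S^t$, and $Z_P(\mathbf s)\subseteq Z_P(s_1)\subseteq I(P)$. A tile with an empty output has length at least $2^{-k}$. Some output is therefore non-empty once $\sigma^t>2^k$, and $F$ is extendable.

If $\mathbf c\in\mathcal C^k$ is a prefix of $f_P^*(\mathbf s)$, then $Z_P(\mathbf s)\subseteq I(\mathbf c)\cap I(P)$, so $\mathbf c\in P$. Thus $\mathcal P^k_{F,P}\subseteq P$, and disjointness gives Definition 1 (ii). If $\mathbf c$ violated Definition 1 (i) for a symbol $s$, then $I(f_P(s)\mathbf c)$ would lie in $Z_P(s)$ and would contain some $Z_P(\mathbf s')$ with $s_1'\ne s$. This also contradicts disjointness.

Finally, average the assumed inequality over $\pi$. The terms $\ln\ell(I(P))$ cancel as in A.2, leaving $(L(F)-H(\mu))\ln2\le\delta$. ∎

### A.4 Proof of Lemma 4

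Number the intervals from left to right, and let $J_a$ be the shortest dyadic interval containing $W_a$. Round the common endpoint of $W_a$ and $W_{a+1}$ down to a multiple of
$$2^{-k}\max\{\ell(J_a),\ell(J_{a+1})\}.$$
This step is a power of two not exceeding $u/8$. The endpoints of $J_a$ and $J_{a+1}$ are multiples of it, so the rounded point stays in the closures of both. The resulting interval $Z_a$ lies in $J_a$, has length at least $u/8$, and has endpoints that are multiples of $2^{-k}\ell(J_a)$. Hence it is a tile.

The midpoint of $J_a$ is interior to $W_a$, so the $J_a$ are distinct. The squared lengths of all dyadic subintervals of $J$ sum to $2\ell(J)^2$. The squared displacements of the endpoints therefore sum to at most
$$2\cdot4^{-k}\sum_a\ell(J_a)^2\le4\cdot4^{-k}\ell(J)^2.$$
Each change of length is the difference of two non-negative displacements, and each displacement affects two intervals. The stated bound follows. ∎

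### A.5 Proof of Lemma 5

Let $B$ be uniform on $[1,2)$ and put $\sigma=\lfloor2^nB\rfloor$. Then $|B-\beta|\le Y^{-8}$.

If (a) fails for $t$, then $\|t\log B\|\le2/(K^2Y)$. The density of $\log B$ is less than $2$. A union bound shows that (a) fails with probability at most $8/K$.

For (b), fix $\theta\in[1/M,1/2]$ and an integer $m\in[M,2M]$. We first show
$$\#\{a\in\mathbb Z\cap[m,2m]:\|a^2/m\|\le30\theta\}=O(m\theta^{1/3}).\tag{12}$$
This is trivial for $\theta>10^{-3}$. Otherwise, put $Q:=\lfloor\theta^{-1/3}\rfloor$, so that $30\theta\le1/(2Q)$. Write $\mathrm e(z)$ for the standard additive character of $\mathbb R/\mathbb Z$. For an integer $h\ne0$, expanding the square gives the usual Gauss sum bound
$$\Big|\sum_{a\bmod m}\mathrm e(ha^2/m)\Big|^2\le m\gcd(2h,m)\le2|h|m.$$
The Fejér kernel $\sum_{|h|<Q}(1-|h|/Q)\,\mathrm e(hz)$ is non-negative, and it is at least $Q/3$ for $\|z\|\le1/(2Q)$. Summing it over $z=a^2/m$ bounds the count in (12) by $O(m/Q+\sqrt{Qm})$. This is $O(m\theta^{1/3})$ because $\theta\ge1/m$.

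If $m$ is counted in (b), then $\|mB\|\le6\theta$ and $\|mB^2\|\le6\theta$. An integer $a$ nearest to $mB$ satisfies $|mB^2-a^2/m|\le24\theta$, so it is counted in (12). For each $a$, the event $|mB-a|\le6\theta$ has probability at most $12\theta/m$. Hence $m$ is counted with probability $O(\theta^{4/3})$.

By Markov's inequality, (b) fails at $\theta$ with probability $O(K^{-4}\theta^{1/6})$. Summing over $\theta$ completes the proof. ∎

### A.6 Proof of Lemma 6

Write $xv_i/\sigma^t=2^{-d}$, where $d\ge k$, and measure lengths in units of $v_i/\sigma^t$. The set $A_i$ is a union of $\sigma^t/x$ dyadic intervals of length $x$, called blocks. The tile $X_i(\mathbf s)$ has length $1+\xi_t$.

Call this tile *inner* if $|f_i^*(\mathbf s)|\ge d$, and *outer* otherwise. An inner tile lies in one block. The length of an outer tile is an integer multiple of $2^{-k}x=1/y$, so it satisfies $|\xi_t|\ge\|y\|/y$.

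Suppose that a block $J$ contains $n_J$ inner tiles, which leave a length $u_J\ge0$ uncovered. With sums taken over these tiles,
$$x=n_J+\sum\xi_t+u_J,\qquad\text{and hence}\qquad\|x\|\le\sum|\xi_t|+u_J.$$
Since $A_i$ has length $\sigma^t$ and there are $\sigma^t$ tiles,
$$\sum_Ju_J=\#\{\text{outer tiles}\}-\sum_{\text{inner}}\xi_t.$$
Summing the previous inequality over the blocks gives
$$\frac{\sigma^t}{x}\|x\|\le2\sum_{\text{inner}}|\xi_t|+\#\{\text{outer tiles}\}.$$
Divide by $\sigma^t$. ∎

### A.7 Proof of Lemma 7

Extend every arc by $w$ at both ends, and let $V$ be the union of the extended arcs. Stationarity and (5) give, for $1\le t\le T$,
$$\pi(G)\le\Pr[\phi_i-t\log\sigma\in V]+\Pr[|\zeta_t|>w\ln2].$$
The last term is $O(Tr/w^2)$ by Lemma 2. For each $i$, the $T$ points $\phi_i-t\log\sigma$ have pairwise distances at least $w$. At most $\Lambda/w+3N$ of them lie in $V$. Averaging over $t$ proves the lemma. ∎

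### A.8 Proof of Lemma 8

The argument is a discrete analogue of Tanaka's formula for local time. Take two independent copies $(i,\mathbf s)$ and $(i',\mathbf s')$, and put
$$D:=\phi_i-\phi_{i'},\qquad\Delta:=(\zeta_t-\zeta_t')/\ln2.$$
By (5) and stationarity, $D+\Delta$ and $D$ have the same distribution modulo $1$.

Let $\psi$ be an even, $1$-periodic, continuously differentiable, piecewise quadratic function with
$$\psi''(z)=\frac{\mathbf 1\{\|z\|\le2w\}}{4w}-1$$
away from the break points. It exists because the right-hand side is even and has mean zero, and it satisfies $|\psi'|\le1/2$. For $z\ge0$, define the convex increasing function
$$h(z):=\begin{cases}z^2/2&\text{if }z\le w,\\ wz-w^2/2&\text{if }z>w.\end{cases}$$
Then
$$\psi(D+\Delta)-\psi(D)-\psi'(D)\Delta\ge\mathbf 1\{\|D\|\le w\}\frac{h(|\Delta|)}{4w}-2g(\Delta).\tag{13}$$
For $|\Delta|\le1$, this follows from Taylor's formula with integral remainder. For $|\Delta|>1$, the left-hand side is at least $-|\Delta|$, while $h(|\Delta|)/(4w)\le|\Delta|/4$.

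Take expectations in (13). The first two terms cancel. Given $i$ and $i'$, the mean of $\Delta$ is $(\rho_{i',t}-\rho_{i,t})/\ln2$, so $|E[\psi'(D)\Delta]|=O(tr)$ by Lemma 2. Also, $g(\Delta)\le9(g(\zeta_t)+g(\zeta_t'))$, so $Eg(\Delta)=O(tr)$. Hence
$$E\big[\mathbf 1\{\|D\|\le w\}\,h(|\Delta|)\big]=O(wtr).\tag{14}$$

Partition $G$ into at most $N$ parts according to the arcs. By the Cauchy–Schwarz inequality, $i$ and $i'$ lie in the same part with probability at least $\pi(G)^2/N$. For any such pair, $\|D\|\le w$ and
$$E\big[\,|\Delta|\ \big|\ i,i'\big]\overset{(\mathrm A)}{\ge}E_i|\zeta_t|-\rho_{i',t}\overset{(\mathrm B)}{\ge}E_i|\xi_t|-\rho_{i,t}-\rho_{i',t}\ge\delta,$$
where (A) follows from Jensen's inequality applied to $\zeta_t'$, and (B) follows from Lemma 2 (ii). By convexity, the conditional mean of $h(|\Delta|)$ is at least $h(\delta)=\delta^2/2$. The left-hand side of (14) is therefore at least $\pi(G)^2\delta^2/(2N)$. ∎

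## Appendix B: List of Notations

| Notation | Meaning |
|---|---|
| $\mathscr F_k$ | regular, extendable, $k$-bit delay decodable code-tuples (Definition 1) |
| $R_k(\mu)$ | least redundancy in $\mathscr F_k$, in bits |
| $\gamma_k$ | worst case of $R_k(\mu)$ as $p_{\max}\to0$ |
| $I(\mathbf bP)$, $X_i(\mathbf s)$ | tiles (Section 2.2) |
| $A_i$, $v_i$, $\phi_i$ | region of table $i$, its length, and its phase |
| $\xi_t$, $\zeta_t$ | relative and logarithmic deviation of a tile, defined in (1) |
| $\rho_{i,t}$ | $t$-step cost of table $i$, equal to $-E_i\zeta_t$ |
| $r$ | redundancy of $F$, in nats |
| $Y$, $M$, $\beta$ | $2^{\lceil k/3\rceil}$, $Y^2$, and $\sigma/2^n$ (Section 3.2) |
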